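# LOGARITHMIC SOBOLEV INEQUALITIES FOR RANDOM WALKS ON ABELIAN GROUPS

Claude

*Autonomous unpublished manuscript*

We determine, up to a universal factor, the log-Sobolev constant of every random walk on a finite Abelian group. The answer is an infimum of an explicit ratio over coset progressions cut out by ellipsoids. The factor does not depend on the group, the number of steps or their probabilities. The result follows from a comparison of entropy and energy that holds on any Abelian group, for finitely supported jump rates. Applications include a log-Sobolev version of the base packing theorem for matroids, two-sided bounds on return probabilities of symmetric walks, and an inverse Littlewood–Offord theorem. The last holds for every concentration probability $\rho$, with a progression of size at most $\rho^{-1-\varepsilon}$ and constants depending only on $\varepsilon$.

## 1. Introduction.

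The eigenvalues of a random walk on a finite Abelian group are given by a one-line formula. Its log-Sobolev constant is much harder to reach. Diaconis and Saloff-Coste [5] treat the hypercube, the circle and the complete graph, each by a different method, and ask when this constant has the order of the spectral gap. This paper finds its order of magnitude for all walks on finite Abelian groups.

Let $G$ be an Abelian group. A *rate function* is a finitely supported map $w:G\to[0,\infty)$. A *test function* is a finitely supported $f:G\to[0,\infty)$ with $\sum f(x)^2=1$. Its entropy and energy are

$$S(f^2)=-\sum_x f(x)^2\log f(x)^2,\qquad \mathcal E_w(f)=\sum_s w(s)c_f(s),$$

where

$$c_f(s)=\tfrac12\sum_x|f(x+s)-f(x)|^2 .$$

For $2\le|G|<\infty$, set

$$\alpha=\alpha(w)=\inf\left\{\frac{\mathcal E_w(f)}{\log|G|-S(f^2)}:\ f\text{ a nonconstant test function}\right\}.\tag{1.1}$$

When $w$ is a probability, this is the log-Sobolev constant of the chain $K(x,y)=w(y-x)$, normalized as in [5]. If the chain is symmetric and irreducible, its chi-square mixing time lies between $1/(2\alpha)$ and $(4+\log\log|G|)/(4\alpha)$; see [5], Corollary 3.11.

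We will show that one explicit family of test functions suffices in (1.1). A *progression* of rank $k\ge0$ is specified by a finite subgroup $H\subset G$, elements $g_1,\dots,g_k\in G$ and a positive definite quadratic form $q$ on $\mathbb R^k$. With $x\cdot g=\sum x_ig_i$, the underlying set is

$$P=H+\{x\cdot g:\ x\in\mathbb Z^k,\ q(x)\le k\}.$$

The letter $P$ will also stand for the data $(H,g,q)$. Define

$$\|s\|_P^2=\min\{q(x):\ x\in\mathbb Z^k,\ s\in H+x\cdot g\},$$

with $\min\emptyset=\infty$, and

$$\operatorname{vol}(P)=e^k|P|,\qquad \partial_w(P)=\sum_s w(s)\min\{1,\|s\|_P^2\}.\tag{1.2}$$

A progression of rank $0$ is a finite subgroup $H$. It has $\operatorname{vol}(H)=|H|$ and $\partial_w(H)=w(G\setminus H)$. Throughout the paper $C=4\cdot10^6$. No effort has been made to optimize this number.

**THEOREM 1.1.** *Let $w$ be any rate function on a finite Abelian group $G$ with $|G|\ge2$. Set*

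$$\beta=\inf\left\{\frac{\partial_w(P)}{\log(|G|/\operatorname{vol}(P))}:\ P\text{ a progression},\ \operatorname{vol}(P)<|G|\right\}.$$

*Then $\beta/C\le\alpha\le\beta$.*

Thus a small log-Sobolev constant always has the same cause. There is a small progression in which the steps of the walk are short, apart from a set of steps of small total rate.

**EXAMPLE 1.1.** The progression $\{0\}$ gives the right order $1/d$ for the hypercube $\mathbb Z_2^d$ and the right order $1/\log|G|$ for the complete graph. On $\mathbb Z_n$, let $w$ put mass $1-\varepsilon$ on $\pm1$ and spread mass $\varepsilon$ uniformly. Take $H=\{0\}$, $g_1=1$ and $q(x)=x^2/L^2$, where $e(2L+1)<n$. Then

$$\alpha\le\frac{L^{-2}+\varepsilon}{\log[n/(e(2L+1))]}.$$

For $\varepsilon=0$ and $L$ proportional to $n$, this is the familiar order $n^{-2}$. If $\varepsilon n^2$ is large, the choice $L=\varepsilon^{-1/2}$ gives order $\varepsilon/\log(\varepsilon n^2)$. Both parts of the minimum in (1.2) are then active.

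Theorem 1.1 comes from a statement in which $|G|$ plays no role. Set

$$F(w)=\inf_f\{S(f^2)+\mathcal E_w(f)\},\qquad F^*(w)=\inf_P\{\log\operatorname{vol}(P)+\partial_w(P)\},$$

where $f$ runs over test functions and $P$ over progressions.

**THEOREM 1.2.** *For any rate function $w$ on any Abelian group,*

$$F(w)\le F^*(w)\le F(Cw).$$

The constant multiplies the energy only, and nothing is lost in the entropy. This is what gives an exponent close to $1$ in the next result.

**THEOREM 1.3.** *Let $a_1,\dots,a_n$ belong to an Abelian group. Let $\xi_1,\dots,\xi_n$ be independent and uniform on $\{0,1\}$, and set $\rho=\max_x\mathbb P(\sum\xi_ia_i=x)$. For each $0<\varepsilon\le1$ there is a progression $P$ with*

$$\operatorname{vol}(P)\le\rho^{-1-\varepsilon},\qquad \sum_i\min\{1,\|a_i\|_P^2\}\le8C\log(2/\varepsilon)\log(1/\rho).$$

*Conversely, every progression $P$ satisfies*

$$\rho\ge\frac1{2\operatorname{vol}(P)}\exp\Big(-\sum_i\min\{1,\|a_i\|_P^2\}\Big).$$

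Here is the plan of the paper. Section 2 collects standard tools. Section 3 proves Theorems 1.1 and 1.2. Section 4 treats groups of bounded exponent, packing, almost invariant sets and return probabilities, and proves Theorem 1.3. The Appendix proves an inequality on flat tori that is used in Section 3.

Earlier work on $\alpha$ for Abelian groups mostly concerns particular walks. The exact constant of the circle was found by Chen and Sheu [3] for even length and by Frank and Ivanisvili [7] in general. Theorem 4.1 of [5] shows that $\alpha$ has the order of the spectral gap under moderate growth and a local Poincaré inequality, with constants that depend on the growth parameters. For general reversible chains, $\alpha$ is comparable to an infimum over all subsets involving their Dirichlet eigenvalues; see Goel, Montenegro and Tetali [8].

Two extreme situations lie closest to Theorem 1.1. On $\mathbb Z_2^d$, Edmonds' base packing theorem [6] splits a walk into copies of the hypercube walk, and only subgroups matter. For Brownian motion on a flat torus, the relevant objects are dense sublattices. This is the setting of the reverse Minkowski theorem, conjectured by Dadush (see [4]) and proved by Regev and Stephens-Davidowitz [15]. Log-Sobolev constants of flat tori are studied by Letwin, Reis and Rothvoss [13]. We claim no priority for the continuous inequality of the Appendix. It is proved there in the form we need.

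The continuous theory does not by itself give Theorem 1.1. Comparison with Brownian motion gives the right order only when every step has rate at least of order $\alpha$. On the complete graph, for instance, the rates are $1/|G|$ while $\alpha$ is about $1/\log|G|$. The main new step is Proposition 3.6, which replaces an arbitrary walk by one whose rates are all large. It combines the cheapest-first rule of the matroid greedy algorithm, a greedy growth of progressions in the spirit of Tao and Vu [19], and the sparsification theorem of Batson, Spielman and Srivastava [2].

Coset progressions defined by convex bodies come from Freiman theory; see Sanders [17]. The inverse Littlewood–Offord theorems of Tao and Vu [19] and of Nguyen and Vu [14] assume $\rho\ge n^{-A}$ and have constants depending on $A$. In that range, [14] controls the size of the progression more precisely than Theorem 1.3 does. Arak's inequalities, described in [9], are related results with constants depending on the rank. Theorem 1.3 has neither dependence, and it applies when $\rho$ is exponentially small.

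## 2. Preliminaries.

This section records known facts about lattices, entropy and sparsification.

*2.1. Lattices.* A lattice is a discrete subgroup $N$ of a Euclidean space, not necessarily of full rank. Its determinant $\det N$ is the volume of $(\operatorname{span}N)/N$, and $\det\{0\}=1$. A lattice has only finitely many subgroups with determinant below a given bound. Any two subgroups of a lattice satisfy

$$\det(N_1+N_2)\det(N_1\cap N_2)\le\det N_1\det N_2;\tag{2.1}$$

see [10, 15]. Rounding real coefficients $t_i$ independently and without bias shows that, for any vectors $x_i$,

$$\operatorname{dist}\Big(\sum t_ix_i,\ \sum\mathbb Zx_i\Big)^2\le\tfrac14\sum|x_i|^2.\tag{2.2}$$

A ball of radius $r\sqrt k$ in $\mathbb R^k$ has volume at most $(2\pi er^2)^{k/2}$.

For any lattice $N$ and any vector $x$,

$$e^{-|x|^2}\sum_{z\in N}e^{-|z|^2}\le\sum_{z\in N}e^{-|z+x|^2}\le\sum_{z\in N}e^{-|z|^2},\tag{2.3}$$

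$$\sum_{z\in N}|z|^2e^{-|z|^2}\le\frac{\operatorname{rank}N}2\sum_{z\in N}e^{-|z|^2}.\tag{2.4}$$

The first inequality in (2.3) comes from pairing $z$ with $-z$. The other two follow from Poisson summation; see Banaszczyk [1].

*2.2. Products of two-point spaces.* Write $\operatorname{Ent}(Z)=\mathbb EZ\log Z-\mathbb EZ\log\mathbb EZ$. If $Y$ is Bernoulli with parameter $p$, Theorem A.2 of [5] states that

$$\operatorname{Ent}(g(Y)^2)\le\frac{p(1-p)\log[(1-p)/p]}{1-2p}\,(g(1)-g(0))^2 .$$

The logarithmic mean dominates the geometric mean, so the coefficient is at most $\sqrt{p(1-p)}\le1/2$. By subadditivity of entropy, independent two-valued variables $Y_1,\dots,Y_m$ with arbitrary biases satisfy

$$\operatorname{Ent}(g(Y)^2)\le\tfrac12\sum_i\mathbb E(\nabla_ig(Y))^2.\tag{2.5}$$

Here $\nabla_ig$ is the difference of $g$ at the two values of the $i$th coordinate.

*2.3. Sparsification.* The theorem of Batson, Spielman and Srivastava [2], with their parameter $d=4$, reads as follows. Given finitely many $y_s\in\mathbb R^n$ and weights $\omega_s>0$, there are $u_s\ge0$, at most $4n$ of them nonzero, such that

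$$\sum\omega_sy_sy_s^T\preceq\sum u_sy_sy_s^T\preceq9\sum\omega_sy_sy_s^T .$$

Taking $y_s=(x_s,1)$ gives the version we will use.

**LEMMA 2.1.** *Given finitely many $x_s\in\mathbb R^k$ and $\omega_s>0$, there are $u_s\ge0$, at most $4(k+1)$ of them nonzero, such that $\sum u_s\le9\sum\omega_s$ and*

$$\sum\omega_sQ(x_s)\le\sum u_sQ(x_s)$$

*for every positive semidefinite quadratic form $Q$.*

## 3. Logarithmic Sobolev inequalities.

Section 3.1 proves the easy half of Theorem 1.2. Section 3.2 attaches a progression to any finite list of steps with rates at least $1$. Section 3.3 proves a log-Sobolev inequality for such a list. Section 3.4 selects the list and completes the proofs.

### 3.1. Gaussian test functions.

**LEMMA 3.1.** *For every progression $P$ there is a probability $f^2$ on $G$ with*

$$S(f^2)\le\log\operatorname{vol}(P),\qquad c_f(s)\le\min\{1,\|s\|_P^2\}\quad\text{for all }s.$$

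*Consequently $F(w)\le F^*(w)$.*

PROOF. In rank $0$, take the uniform law on $H$. For $k\ge1$, let $X\in\mathbb Z^k$ have law $\gamma$ proportional to $e^{-2q}$. Let $\mu=f^2$ be the law of $X\cdot g$ plus an independent uniform element of $H$.

Suppose $s\in H+x\cdot g$. The Cauchy–Schwarz inequality on the fibers, Jensen's inequality and the symmetry of $\gamma$ give

$$1-c_f(s)=\sum_y\sqrt{\mu(y)\mu(y+s)}\ge\sum_z\sqrt{\gamma(z)\gamma(z+x)}=\mathbb Ee^{q(X)-q(X+x)}\ge e^{-q(x)}.$$

Since $c_f\le1$ always, the bound on $c_f$ follows.

By (2.4), $\mathbb Eq(X)\le k/4$, so $\mu(P)\ge3/4$. Applying (2.3) to the lattice $\{z:z\cdot g\in H\}$ gives

$$e^{-2q(x)}\mu(0)\le\mu(y)\le\mu(0)\qquad\text{for }y\in H+x\cdot g.$$

Hence $\mu(0)\ge3/(4|P|)$, and

$$S(\mu)\le-\log\mu(0)+2\mathbb Eq(X)\le\log|P|+\log\tfrac43+\tfrac k2\le\log\operatorname{vol}(P).$$

If $f$ has infinite support, restrict it to larger and larger finite sets and renormalize. Both entropy and energy converge, so $F(w)\le F^*(w)$. ∎

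### 3.2. Frames.

Fix $\eta=1/50$. A *frame* $\mathcal S$ is a finite, possibly empty, list $(s_1,v_1),\dots,(s_m,v_m)$ of steps $s_i\in G$ and rates $v_i\ge1$. Steps may be repeated. An *extension* of $\mathcal S$ is obtained by appending further pairs.

Give $\mathbb R^m$ the Euclidean structure in which the standard basis is orthogonal and $|e_i|^2=\eta^2/v_i$. Define $\varphi:\mathbb Z^m\to G$ by $\varphi(e_i)=s_i$, and let $\Lambda$ be its kernel. Among the subgroups of $\Lambda$, consider those of least determinant. By (2.1), the sum of two of them is again one of them. Hence there is a largest one, which we call $N$. Set

$$A=\mathbb Z^m/N,\qquad k=m-\operatorname{rank}N,\qquad U=\log\frac{\det N}{\det\mathbb Z^m}.$$

The class $\bar z\in A$ of $z\in\mathbb Z^m$ has seminorm $|\bar z|=\operatorname{dist}(z,\operatorname{span}N)$. This seminorm comes from a Euclidean norm on $A\otimes\mathbb R\cong\mathbb R^k$. The map $\varphi$ descends to $A$, and we set

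$$\|s\|_{\mathcal S}=\min\{|a|:\ a\in A,\ \varphi(a)=s\}\in[0,\infty].$$

The empty frame has $U=k=0$. Primes will mark the objects attached to a second frame $\mathcal S'$.

**LEMMA 3.2.** (i) *If $a\in A$, $\varphi(a)=0$ and $|a|\le1$, then $a=0$.*

(ii) *If $\mathcal S'$ extends $\mathcal S$, then $N\subset N'$. The induced homomorphism $\iota:A\to A'$ satisfies $\varphi'\iota=\varphi$ and $|\iota a|\le|a|$.*

(iii) $\sum_iv_i|\bar e_i|^2=\eta^2k$.

PROOF. For (i), write $a=\bar z$ with $z\in\Lambda$. Then $\det(N+\mathbb Zz)\le\det N$, whether or not $z$ lies in the span of $N$. By maximality, $z\in N$.

For (ii), note that $\mathbb Z^m$ sits isometrically in $\mathbb Z^{m'}$ and $\Lambda=\Lambda'\cap\mathbb Z^m$. Since $N\cap N'\subset\Lambda$, we have $\det(N\cap N')\ge\det N$. Now (2.1) gives $\det(N+N')\le\det N'$, so $N\subset N'$.

For (iii), the vectors $\sqrt{v_i}\,e_i/\eta$ form an orthonormal basis, and the projection onto $(\operatorname{span}N)^\perp$ has trace $k$. ∎

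The next lemma turns a frame into a progression.

**LEMMA 3.3.** *For every frame $\mathcal S$ and every rate function $w$,*

$$F^*(w)\le U-k+\sum_sw(s)\min\{1,\eta^{-2}\|s\|_{\mathcal S}^2\}.\tag{3.1}$$

PROOF. Write $A=A_0\oplus\mathbb Z^k$, where $A_0$ is the torsion subgroup. Let $H=\varphi(A_0)$, let $g_1,\dots,g_k$ be the images of the basis of $\mathbb Z^k$, and let $q=\eta^{-2}|\cdot|^2$. The resulting progression has

$$P=\varphi\{a\in A:|a|\le\eta\sqrt k\},\qquad \|s\|_P=\eta^{-1}\|s\|_{\mathcal S}.$$

It remains to prove that $|P|\le e^{U-2k}$.

Let $L$ be the orthogonal projection of $\mathbb Z^m$ on $(\operatorname{span}N)^\perp$, so that $L\cong A/A_0$. With $N_1=\mathbb Z^m\cap\operatorname{span}N$, we have $|A_0|=\det N/\det N_1$ and $\det L=\det\mathbb Z^m/\det N_1$. Thus $|A_0|/\det L=e^U$. This settles the case $k=0$.

If $k\ge1$, then (2.2), Lemma 3.2(iii) and $v_i\ge1$ show that every point of $\operatorname{span}L$ is within $\eta\sqrt k/2$ of $L$. The Voronoi cells of the points of $L$ of norm at most $\eta\sqrt k$ therefore lie in a ball of radius $3\eta\sqrt k/2$. Comparing volumes,

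$$|P|\le e^U\big(\tfrac32\eta\sqrt{2\pi e}\big)^k\le e^{U-2k}.\qquad∎$$

Appending a long step increases $U-k$ by a definite amount.

**LEMMA 3.4.** *Suppose that $\|s\|_{\mathcal S}>1/2$, and let $\mathcal S'$ be obtained by appending $(s,1)$. Then*

$$U'-k'\ge U-k+\log2.$$

PROOF. The new basis vector $e_{m+1}$ has length $\eta$, so

$$U'-U=\log\frac{\det N'}{\eta\det N}.$$

Let $N_0=N'\cap\mathbb Z^m$. Then $N\subset N_0\subset\Lambda$, and so $\det N_0\ge\det N$. If $N'=N_0$, then $U'-U\ge\log50$ and $k'\le k+1$, which is enough.

Otherwise $N'=N_0\oplus\mathbb Z(\ell e_{m+1}-z)$, where $\ell\ge1$, $z\in\mathbb Z^m$ and $\varphi(z)=\ell s$. In this case $k'=m-\operatorname{rank}N_0$ and

$$U'-U\ge\tfrac12\log\big(\ell^2+\eta^{-2}\operatorname{dist}(z,\operatorname{span}N_0)^2\big)\ge0.$$

If $N_0$ has larger rank than $N$, then $k'\le k-1$ and we are done. If the ranks agree, then $k'=k$ and the distance above equals $|\bar z|$. Either $\ell\ge2$, or $\ell=1$ and $|\bar z|\ge\|s\|_{\mathcal S}>1/2$. Both alternatives give $U'-U\ge\log2$. ∎

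### 3.3. The inequality for a frame.

**LEMMA 3.5.** *For every frame and every test function $f$,*

$$U\le S(f^2)+25000\sum_iv_ic_f(s_i).$$

PROOF. We may assume $m\ge1$. Condition the law $f^2$ on the cosets of $\varphi(\mathbb Z^m)$. The average conditional entropy is at most $S(f^2)$, and each $c_f(s_i)$ is the average of its conditional versions. So we may also assume $G=\mathbb Z^m/\Lambda$.

We interpolate $f$ to $\mathbb R^m/\Lambda$. Let $\kappa(t)=\cos^2(\pi t/2)$ for $|t|\le1$ and $\kappa(t)=0$ otherwise. For $x\in\mathbb R^m$, let $Y\in\mathbb Z^m$ have independent coordinates with $\mathbb P(Y_i=z)=\kappa(x_i-z)$. Thus $Y_i$ is either $\lfloor x_i\rfloor$ or $\lfloor x_i\rfloor+1$. Let $Y^i$ be $Y$ with its $i$th coordinate replaced by $\lfloor x_i\rfloor$. With $\tilde f=f\circ\varphi$, set

$$h(x)=\mathbb E\tilde f(Y)^2,\qquad d_i(x)=\mathbb E\big(\tilde f(Y^i+e_i)-\tilde f(Y^i)\big)^2 .$$

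Integrals below are over $\mathbb R^m/\Lambda$, with respect to $dx_1\cdots dx_m$. Because $\int_{\mathbb R}\kappa=1$, every finitely supported $g$ on $G$ satisfies

$$\int\mathbb Eg(\varphi(Y))\,dx=\int\mathbb Eg(\varphi(Y^i))\,dx=\sum_Gg .$$

Hence $h$ is a compactly supported probability density and $\int d_i=2c_f(s_i)$. Integrating (2.5) gives

$$-\int h\log h-S(f^2)=\int\operatorname{Ent}(\tilde f(Y)^2)\,dx\le\sum_ic_f(s_i).\tag{3.2}$$

Next we bound the gradient. Inside a unit cube, put $\theta=\pi(x_i-\lfloor x_i\rfloor)/2$. Then $h=a^2\cos^2\theta+b^2\sin^2\theta$, where $a$ and $b$ are the $L^2$ norms of $\tilde f(Y^i)$ and $\tilde f(Y^i+e_i)$. These norms do not depend on $x_i$. By Cauchy–Schwarz, $(a+b)\sin\theta\cos\theta\le\sqrt h$. Therefore

$$|\partial_i\sqrt h|\le\frac\pi2|b-a|\le\frac\pi2\sqrt{d_i}.$$

In particular $\sqrt h$ is Lipschitz, and

$$\int|\partial_i\sqrt h|^2\le\frac{\pi^2}2c_f(s_i).\tag{3.3}$$

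Now apply Theorem A.1 in the orthonormal coordinates $\eta x_i/\sqrt{v_i}$. It gives

$$\log\det N\le\log\det\mathbb Z^m-\int h\log h+2\sum_i\frac{v_i}{\eta^2}\int|\partial_i\sqrt h|^2 .$$

Insert (3.2) and (3.3), and use $1+\pi^2\eta^{-2}v_i\le25000\,v_i$. ∎

### 3.4. Choosing the frame.

Think of $c(s)$ as the price of one unit of rate on the step $s$. We want a frame with $U\ge F^*(w)$ that costs no more than a constant times $w$ does. The next result achieves this, up to a rounding problem described in case (b).

**PROPOSITION 3.6.** *Let $w$ be a rate function, let $c:G\to[0,\infty)$ be arbitrary, and set $\sigma=F^*(w)$. There is a frame with steps in the support of $w$ such that*

$$\sum_iv_ic(s_i)\le120\sum_sw(s)c(s)\tag{3.4}$$

*and such that one of the following holds:*

(a) $U\ge\sigma$;

(b) $k=0$ *and* $0<\sigma-U<1/2$.

PROOF. Let $W=\sum w(s)$. If $W=0$, then $\sigma=0$ and the empty frame works. Otherwise choose a step function $t\mapsto s(t)$ on $(0,W]$ that takes each value $s$ in the support of $w$ on an interval of length $w(s)$. Order the intervals so that $c(s(t))$ is nonincreasing. Set

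$$W_j=2^{-j}W,\qquad I_j=(W_{j+1},W_j].$$

We start from the empty frame and extend it in stages $j=0,1,\dots$. Stage $j$ uses only the steps $s(t)$ with $t\in I_j$, so cheap steps come first. We stop as soon as $U\ge\sigma$, which is case (a).

At the start of stage $j$, the following property will hold: every extension $\mathcal S'$ of the current frame $\mathcal S$, including $\mathcal S$ itself, satisfies

$$\int_{W_j}^W\|s(t)\|_{\mathcal S'}^2\,dt\le\frac12\sum_{i\in\mathcal S}v_i|\bar e_i|_{A'}^2 .\tag{3.5}$$

The seminorms on the right are computed in $A'$. For $j=0$ there is nothing to check.

Suppose that stage $j$ is reached, so that $U<\sigma$. Take $\mathcal S'=\mathcal S$ in (3.5) and use Lemma 3.2(iii). The steps with $t>W_j$ contribute at most $k/2$ to the sum in (3.1). The remaining steps contribute at most $W_j$. Thus

$$(\sigma-U)+k/2\le W_j.\tag{3.6}$$

If $W_j<1/2$, then (3.6) gives case (b), and we stop. In particular there are finitely many stages. Assume now that $W_j\ge1/2$. Set $\Psi=\sigma-U+k$, so that $\Psi\le2W_j$ by (3.6). The stage has two parts.

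*First part: making the steps short.* As long as some $t\in I_j$ has $\|s(t)\|_{\mathcal S}>1/2$, append $(s(t),1)$. By Lemma 3.4, each such operation lowers $\Psi$ by at least $\log2$. Also, $\Psi>0$ as long as we have not stopped. The number of operations is therefore at most

$$1+2W_j/\log2\le5W_j.$$

If we have not stopped when this part ends, then $k\le\Psi\le2W_j$. Moreover, every $s\in s(I_j)$ now has a lift $a_s\in A$ with $\varphi(a_s)=s$ and $|a_s|\le1/2$.

*Second part: sparsifying the short steps.* Let $\omega_s$ be the length of $\{t\in I_j:s(t)=s\}$, and discard any $s$ with $\omega_s=0$. Then $\sum\omega_s=W_j/2$. Apply Lemma 2.1 to the images of the $a_s$ in $A\otimes\mathbb R\cong\mathbb R^k$. For each $s$ with $u_s>0$, append $(s,1+2u_s)$, and call the new basis vector $e_s$. The total rate appended in this part is at most

$$4(k+1)+9W_j\le25W_j.$$

We verify (3.5) for $j+1$. Let $\mathcal S'$ extend the frame just built. Let $\iota:A\to A'$ be the map of Lemma 3.2(ii), where $A$ still refers to the frame at the end of the first part. If $u_s>0$, then $\bar e_s-\iota a_s$ is in the kernel of $\varphi'$ and has seminorm at most $\eta+1/2\le1$. By Lemma 3.2(i), $\bar e_s=\iota a_s$ in $A'$.

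The map $a\mapsto|\iota a|^2$ defines a positive semidefinite quadratic form on $A\otimes\mathbb R$. Hence

$$\int_{I_j}\|s(t)\|_{\mathcal S'}^2\,dt\le\sum_s\omega_s|\iota a_s|^2\le\sum_su_s|\iota a_s|^2\le\frac12\sum_{s:\,u_s>0}(1+2u_s)|\bar e_s|_{A'}^2 .$$

The last sum involves only basis vectors created in stage $j$. Adding it to (3.5) gives (3.5) for $j+1$.

It remains to add up the cost. Stage $j$ appends total rate at most $30W_j$, at prices at most $c(s(W_{j+1}))$. By monotonicity of the prices,

$$\sum_iv_ic(s_i)\le30\sum_jW_j\,c(s(W_{j+1}))\le120\sum_j\int_{W_{j+2}}^{W_{j+1}}c(s(t))\,dt\le120\sum_sw(s)c(s).\qquad∎$$

REMARK. It is essential that Lemma 2.1 holds for all forms $Q$ at once. The final seminorm is not known during stage $j$, yet the steps of that stage never have to be paid for again.

PROOF OF THEOREM 1.2. In view of Lemma 3.1, it suffices to show that $\sigma=F^*(w)$ satisfies $\sigma\le S(f^2)+C\mathcal E_w(f)$ for every test function $f$. Apply Proposition 3.6 with $c=c_f$. Lemma 3.5 and (3.4) give

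$$U\le S(f^2)+25000\cdot120\,\mathcal E_w(f).\tag{3.7}$$

This settles case (a).

In case (b), put $\delta=\sigma-U\in(0,1/2)$. Since $k=0$, the function $\|s\|_{\mathcal S}$ vanishes on $H=\varphi(A)$ and is infinite elsewhere. By (3.1), $\delta\le w(G\setminus H)$. Choose $s\notin H$ in the support of $w$ with $c_f(s)$ minimal. Then $\delta c_f(s)\le\mathcal E_w(f)$.

Append $(s,1)$. Lemma 3.4 gives $U'\ge U+\log 2\ge U+1/2$, so Lemma 3.5 yields

$$U+\tfrac12\le S(f^2)+25000\big(120\,\mathcal E_w(f)+c_f(s)\big).\tag{3.8}$$

Average (3.7) and (3.8) with weights $1-2\delta$ and $2\delta$. The result is

$$\sigma\le S(f^2)+25000\cdot122\,\mathcal E_w(f)\le S(f^2)+C\mathcal E_w(f).\qquad∎$$

PROOF OF THEOREM 1.1. Let $\tau>0$. By the definitions, $\tau\alpha\ge1$ if and only if $F(\tau w)\ge\log|G|$. Likewise, $\tau\beta\ge1$ if and only if $F^*(\tau w)\ge\log|G|$. By Theorem 1.2, $\tau\alpha\ge1$ implies $\tau\beta\ge1$, and $\tau\beta\ge1$ implies $C\tau\alpha\ge1$. ∎

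## 4. Examples and applications.

The first two applications concern finite groups. The other three hold on arbitrary Abelian groups.

### 4.1. Groups of bounded exponent.

In this case subgroups suffice.

**COROLLARY 4.1.** *Let $G\ne\{0\}$ be a finite Abelian group with $rG=\{0\}$, where $r\ge2$. For a rate function $w$, set*

$$\beta_0=\min_{H\ne G}\frac{w(G\setminus H)}{\log[G:H]},$$

*the minimum being over proper subgroups. Then $4\beta_0/(Cr^2)\le\alpha\le\beta_0$.*

PROOF. Subgroups are progressions, so $\alpha\le\beta\le\beta_0$. Conversely, let $P=(H,g,q)$ have $\operatorname{vol}(P)<|G|$. Let $Z\subset\mathbb Z^k$ be the group generated by the integer vectors with $q(x)\le4/r^2$. Choose a basis $x_1,\dots,x_l$ of $\operatorname{span}Z$ from among these vectors.

By (2.2), each $z\in Z$ is congruent modulo $\sum\mathbb Zrx_i$ to some $z'$ with $q(z')\le l\le k$. Since $z\cdot g=z'\cdot g$, the subgroup $H_1=H+Z\cdot g$ lies in $P$. Every $s\notin H_1$ has $\|s\|_P^2>4/r^2$. Thus $w(G\setminus H_1)\le r^2\partial_w(P)/4$, and so $\beta_0\le r^2\beta/4$. Theorem 1.1 completes the proof. ∎

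### 4.2. Packing.

The map $w\mapsto\alpha(w)$ is concave and nondecreasing. One can therefore bound $\alpha$ from below by fitting an average of simpler walks under $w$. The next result shows that this method always gives the right order, using walks all of whose nonzero rates are at least of order $\alpha$. On $\mathbb Z_2^d$, the bases in Edmonds' theorem [6] play this role.

**THEOREM 4.2.** *Let $w$ be a probability on a finite Abelian group $G\neq\{0\}$, with $\alpha=\alpha(w)>0$. There is a convex combination $\sum\theta_jw_j\le w$ of rate functions such that, for every $j$,*

$$\alpha(w_j)\ge\alpha/C,\qquad w_j(s)\ge\alpha/121\ \text{ whenever }w_j(s)\ne0 .$$

*In particular, some set of at most $121/\alpha$ steps of $w$ supports a probability with log-Sobolev constant at least $\alpha/C$.*

PROOF. We have $F^*(w/\alpha)\ge F(w/\alpha)\ge\log|G|$. Taking $P=G$ shows that $F^*(w/\alpha)=\log|G|$.

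Apply Proposition 3.6 to $w/\alpha$. Case (b) cannot occur. Indeed, if $k=0$, then $\varphi$ is injective on $A$ by Lemma 3.2(i), so $e^U=|A|$ divides $|G|$. This excludes $0<\log|G|-U<1/2$.

Let $T$ be the support of $w$. To each frame with steps in $T$ and $U\ge\log|G|$, associate the vector $v(s)=\sum_{i:s_i=s}v_i$. Let $\mathcal V\subset\mathbb R^T$ be the set of these vectors. By Lemma 3.5, each $v\in\mathcal V$ has $\alpha(v)\ge1/25000$.

Suppose that $121w/\alpha$ is not in the convex set $\operatorname{conv}\mathcal V+[0,\infty)^T$. Separation then gives a nonzero $c\ge0$ with

$$\langle c,v\rangle\ge121\langle c,w\rangle/\alpha>0\qquad\text{for all }v\in\mathcal V.$$

This contradicts (3.4). Hence $\sum\theta_jv^{(j)}\le121w/\alpha$ for some convex combination of elements of $\mathcal V$, and we take $w_j=\alpha v^{(j)}/121$.

For the last assertion, some $w_j$ has total mass at most $1$. It has at most $121/\alpha$ steps, and normalizing it does not decrease its log-Sobolev constant. ∎

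### 4.3. Almost invariant sets.

For a finite set $B\subset G$, let $\lambda_w(B)$ be the least energy of a test function supported in $B$. Testing on the indicator of $B$ gives

$$\lambda_w(B)\le\sum_sw(s)\frac{|B\setminus(B+s)|}{|B|}.$$

The next corollary is an inequality of Faber–Krahn type.

**COROLLARY 4.3.** *Suppose that $|B|\ge2$, $\lambda_w(B)>0$ and $0<\varepsilon\le1$. There is a progression $P$ with*

$$\operatorname{vol}(P)\le|B|^{1+\varepsilon},\qquad\partial_w(P)\le4C\lambda_w(B)/\varepsilon .$$

PROOF. Put $\tau=\varepsilon\log|B|/(2C\lambda_w(B))$. A test function supported in $B$ has entropy at most $\log|B|$. Hence

$$F^*(\tau w)\le F(C\tau w)\le(1+\varepsilon/2)\log|B|.$$

So some $P$ satisfies $\log\operatorname{vol}(P)+\tau\partial_w(P)\le(1+\varepsilon)\log|B|$. Both terms on the left are nonnegative, and the two bounds follow. ∎

We do not know whether $|B|^{1+\varepsilon}$ can be replaced by a constant multiple of $|B|$ while keeping $\partial_w(P)$ of order $\lambda_w(B)$.

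### 4.4. Return probabilities.

Let $w$ be a rate function with $w(-s)=w(s)$. Let $p_t(0)$ be the probability that the continuous time walk with jump rates $w$ is at its starting point at time $t$. Then

$$p_t(0)=\int_{\hat G}e^{-t\lambda(\chi)}\,d\chi,\qquad\lambda(\chi)=\sum_sw(s)(1-\operatorname{Re}\chi(s)),\tag{4.1}$$

where $d\chi$ is the Haar probability on the dual group.

**THEOREM 4.4.** *For every symmetric rate function $w$ and all $t,r>0$,*

$$\tanh(r)\,F^*\Big(\frac{tw}{Cr}\Big)\le\log\frac1{p_t(0)}\le F^*(tw).$$

PROOF. Let $f$ be a test function. Differentiating the Hausdorff–Young inequality at exponent $2$ gives Hirschman's inequality [12],

$$\int|\hat f|^2\log|\hat f|^2\,d\chi\le S(f^2).$$

Also $\int\lambda|\hat f|^2d\chi=\mathcal E_w(f)$. Jensen's inequality in (4.1), for the probability $|\hat f|^2d\chi$, now gives $-\log p_t(0)\le S(f^2)+t\mathcal E_w(f)$. Together with Lemma 3.1, this proves the upper bound.

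For the lower bound we use Gross's argument [11]. Fix a finite set $\Omega\ni0$. Let $u_\tau(x)$ be the probability that the walk from $0$ is at $x$ at time $\tau$ without having left $\Omega$. For $0\le\tau\le t$, set

$$\ell=\ell(\tau)=1+e^{r(4\tau-2t)/t},\qquad f=(u_\tau/\|u_\tau\|_\ell)^{\ell/2},$$

with norms taken for counting measure. Then $f$ is a test function and $\ell'=4r(\ell-1)/t$. We use the inequality

$$(a-b)(a^{\ell-1}-b^{\ell-1})\ge\frac{4(\ell-1)}{\ell^2}(a^{\ell/2}-b^{\ell/2})^2,\qquad a,b\ge0,$$

from the proof of Lemma 2.6 in [5]. It gives

$$\frac d{d\tau}\log\|u_\tau\|_\ell\le-\frac{\ell'}{\ell^2}S(f^2)-\frac{4(\ell-1)}{\ell^2}\mathcal E_w(f)\le-\frac{\ell'}{\ell^2}F(tw/r).$$

Now $\|u_0\|_{\ell(0)}=1$ and $1/\ell(0)-1/\ell(t)=\tanh r$. Integrating,

$$\log u_t(0)\le\log\|u_t\|_{\ell(t)}\le-\tanh(r)F(tw/r).$$

Let $\Omega$ increase to the group generated by the steps, and apply Theorem 1.2. ∎

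### 4.5. Random subset sums.

PROOF OF THEOREM 1.3. If $\rho=1$, all the $a_i$ vanish and $P=\{0\}$ works. Assume $\rho<1$, and let $w=\frac18\sum_i(\delta_{a_i}+\delta_{-a_i})$. For $|z|=1$ we have $|1+z|/2\le\exp(-(1-\operatorname{Re}z)/4)$. Fourier inversion and (4.1) therefore give $\rho\le p_1(0)$.

Take $r=\log(2/\varepsilon)$, so that $\coth r<1+\varepsilon$. By Theorem 4.4, there is a progression with

$$\log\operatorname{vol}(P)+\frac1{4Cr}\sum_i\min\{1,\|a_i\|_P^2\}\le(1+\varepsilon)\log(1/\rho).$$

This proves the first assertion.

For the converse, let $b$ be the number of indices with $\|a_i\|_P>1$. For each other index, choose $x_i\in\mathbb Z^k$ with $a_i\in H+x_i\cdot g$ and $q(x_i)=\|a_i\|_P^2$. Summing over these other indices, put $T=\sum q(x_i)$ and $X=\sum\xi_ix_i$.

Since $\mathbb Eq(X-\mathbb EX)=T/4$, the vector $X$ lies in a fixed $q$-ball of radius $\sqrt{T/2}$ with probability at least $1/2$. Among the integer points of this ball, choose a maximal set with mutual distances greater than $\sqrt k$. For $k\ge1$, comparing volumes bounds its size by

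$$\big(1+\sqrt{2T/k}\big)^k\le e^{\sqrt{2kT}}\le e^{k+T/2}.$$

The final bound is trivially valid for $k=0$ as well.

Independently of $X$, the $b$ remaining variables $\xi_i$ all vanish with probability $2^{-b}$. So, with probability at least $2^{-b-1}$, the sum $\sum\xi_ia_i$ lies in a fixed union of at most $e^{k+T/2}$ translates of $P$. Hence

$$\rho\ge\frac{2^{-b-1}e^{-T/2}}{\operatorname{vol}(P)}\ge\frac{e^{-b-T}}{2\operatorname{vol}(P)}.\qquad∎$$

## APPENDIX

This Appendix proves the continuous inequality used in Lemma 3.5. Integrals are with respect to Lebesgue measure, which is not normalized. For a lattice $\Lambda$, set

$$m(\Lambda)=\min\{\log\det N:\ N\text{ a subgroup of }\Lambda\}\le0 .$$

**THEOREM A.1.** *Let $\Lambda\subset\mathbb R^n$ be a lattice. Let $f\ge0$ be a compactly supported Lipschitz function on $\mathbb R^n/\Lambda$ with $\int f^2=1$. Then*

$$-\int f^2\log f^2+2\int|\nabla f|^2\ge m(\Lambda).\tag{A.1}$$

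The proof minimizes over a compact set of lattices and treats its boundary by induction. This scheme is due to Shapira and Weiss [18] and to Regev and Stephens-Davidowitz [15].

For $\Lambda$ of full rank and $\tau>0$, let $\Phi_\tau(\Lambda)$ be the infimum of

$$-\int f^2\log f^2+\tau\int|\nabla f|^2$$

over $f\in H^1(\mathbb R^n/\Lambda)$ with $\int f^2=1$. Write $\Phi=\Phi_2$. We use two classical facts.

1. On a compact connected manifold, this infimum is finite and is attained by a smooth positive function (Rothaus [16]).
2. Let $\mu=e^{-\psi}dx$ be a smooth probability on a torus, satisfying $\operatorname{Ent}_\mu(g^2)\le2\int|\nabla g|^2d\mu$ for all smooth $g$. Put $L=\Delta-\nabla\psi\cdot\nabla$. Then $e^{tL}$ is a contraction from $L^2(\mu)$ to $L^p(\mu)$ for $p=1+e^{2t}$ (Gross [11]).

**LEMMA A.2.** *Let $\Lambda$ have full rank, and let $f=e^{-\psi/2}$ attain $\Phi(\Lambda)$. Set $\mu=f^2dx$. Suppose that $\int\nabla\psi\,\nabla\psi^Td\mu=\theta I$ with $\theta>0$. Then $\Phi(\Lambda)\ge\frac n2\log(2\pi/e)>0$.*

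PROOF. The Euler–Lagrange equation is $-2\Delta f-f\log f^2=\Phi f$. Equivalently,

$$\Delta\psi-\tfrac12|\nabla\psi|^2+\psi=\Phi.\tag{A.2}$$

Let $g$ be smooth with $\int g^2d\mu=1$. By this equation and an integration by parts, the left side of (A.1), evaluated at $fg$, equals

$$\Phi+2\int|\nabla g|^2d\mu-\operatorname{Ent}_\mu(g^2).$$

Minimality of $f$ therefore gives

$$\operatorname{Ent}_\mu(g^2)\le2\int|\nabla g|^2d\mu.\tag{A.3}$$

Every translate of $f$ is also a minimizer. So equality holds in (A.3) for $g=f(\cdot-a)/f$.

Let $\mu_a$ be the translate of $\mu$ by $a$, and let $D(a)$ be its relative entropy with respect to $\mu$. The equality just noted reads

$$D(a)=\int\big(\psi(x+a)-\psi(x)\big)d\mu(x)=\frac12\int|\nabla\psi(x+a)-\nabla\psi(x)|^2d\mu(x).\tag{A.4}$$

We derive two differential inequalities for $D$. For $b\in\mathbb R^n$, the function $u=b\cdot\nabla\psi$ has mean $0$ and variance $\theta|b|^2$ under $\mu$. Differentiating (A.2) shows that $Lu=-u$. Apply Gross's theorem to $1+\sqrt{p-1}\,u/p$. This gives

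$$\int|1+u/p|^pd\mu\le\big(1+\theta|b|^2/p\big)^{p/2}.$$

Letting $p\to\infty$, we get $\int e^ud\mu\le e^{\theta|b|^2/2}$. The variational formula for entropy then gives

$$b\cdot\nabla D(a)=\int u\,d\mu_a\le D(a)+\theta|b|^2/2 .$$

Optimizing in $b$ yields $|\nabla D|^2\le2\theta D$. Next, integration by parts, Cauchy–Schwarz and (A.4) give

$$\Delta D(a)=\int\nabla\psi(x+a)\cdot\nabla\psi(x)\,d\mu(x)\ge n\theta-\sqrt{2n\theta D(a)} .$$

Thus $R=D/\theta\ge0$ satisfies

$$|\nabla R|^2\le2R,\qquad\Delta R\ge n-\sqrt{2nR}.\tag{A.5}$$

At the origin, $R$ and its gradient vanish and its Hessian is $I$.

For $s>0$, set $Z(s)=\int e^{-sR(a)}da$, and define $y(s)\ge0$ by $-Z'/Z=ny^2/2$. Integration by parts gives

$$\int e^{-sR}\Delta R=s\int e^{-sR}|\nabla R|^2 .$$

With (A.5) and Jensen's inequality, this shows that $1-y\le sy^2$. Hence $y(s)\ge y_s$, where $y_s\in(0,1]$ solves $s=y_s^{-2}-y_s^{-1}$. Changing variables,

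$$\int_0^Ty_s^2\,ds=2\log(1/y_T)-1+y_T\ge\log T-1 .$$

Since $y_s\le1$, it follows that for $T>\theta$,

$$\log Z(\theta)\ge\log Z(T)+\frac n2(\log T-1-\theta).$$

By Fatou's lemma, $\liminf_{T\to\infty}T^{n/2}Z(T)\ge(2\pi)^{n/2}$. Therefore

$$\log Z(\theta)+\frac{n\theta}2\ge\frac n2\log\frac{2\pi}e .$$

Finally, Jensen's inequality gives

$$e^{-D(a)}\le\exp\Big(\int\psi\,d\mu\Big)\int f(x+a)^2d\mu(x).$$

Integrating in $a$, we get $\log Z(\theta)\le\int\psi\,d\mu$. Since $\Phi=\int\psi\,d\mu+n\theta/2$, the lemma follows. ∎

PROOF OF THEOREM A.1. We first reduce to full rank. Let $\Lambda_1$ be generated by an orthogonal basis of $(\operatorname{span}\Lambda)^\perp$ whose vectors have a common length $T\ge1$. For large $T$, we may regard $f$ as a function on $\mathbb R^n/(\Lambda\oplus\Lambda_1)$. Every subgroup $N\subset\Lambda\oplus\Lambda_1$ has $\det(N+\Lambda)\ge\det\Lambda$, and so $\det N\ge\det(N\cap\Lambda)$ by (2.1). Thus $m$ is unchanged.

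We now prove $\Phi(\Lambda)\ge m(\Lambda)$ for lattices of full rank, by induction on $n\ge1$. Let $\delta$ be the minimum of $(\det N)^{1/\operatorname{rank}N}$ over nonzero subgroups $N\subset\Lambda$. Call $\Lambda$ *reducible* if this minimum is attained by some $N$ of rank less than $n$. No lattice is reducible when $n=1$.

Suppose that $\Lambda$ is reducible, and let $N$ be such a minimizer. Then $N=\Lambda\cap\operatorname{span}N$. Let $\bar\Lambda$ be the projection of $\Lambda$ on $(\operatorname{span}N)^\perp$. The torus of $\Lambda$ fibers over the torus of $\bar\Lambda$, with fiber $(\operatorname{span}N)/N$.

For a minimizer $f$, let $\bar f^2$ be the marginal of $f^2$ on the base. The entropy of $f^2$ is the entropy of $\bar f^2$ plus the mean conditional entropy on the fibers. The part of the energy along the fibers is the mean conditional energy. By Cauchy–Schwarz, the remaining part is at least $\int|\nabla\bar f|^2$. Hence, by induction,

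$$\Phi(\Lambda)\ge\Phi(N)+\Phi(\bar\Lambda)\ge m(N)+m(\bar\Lambda).$$

The subgroups of $\bar\Lambda$ are the projections of the groups $N_1$ with $N\subset N_1\subset\Lambda$. Such a projection has determinant

$$\det N_1/\det N\ge\delta^{\operatorname{rank}N_1-\operatorname{rank}N}.$$

If $\delta\ge1$, then $m(N)=m(\bar\Lambda)=m(\Lambda)=0$. If $\delta<1$, then $m(N)=\log\det N$, so $m(N)+m(\bar\Lambda)=\log\det N_1\ge m(\Lambda)$ for a suitable $N_1$. This settles the reducible case.

Otherwise $\Lambda$ belongs to the set $\mathcal K$ of lattices of determinant $\delta^n$ all of whose subgroups satisfy $\det N\ge\delta^{\operatorname{rank}N}$. This set is compact by Mahler's criterion. On it, $m$ has the constant value $\min\{0,n\log\delta\}$.

The function $\Phi$ is continuous on $\mathcal K$. Indeed, for $M\in SL_n(\mathbb R)$,

$$\Phi_{2\|M\|^{-2}}(\Lambda)\le\Phi(M\Lambda)\le\Phi_{2\|M^{-1}\|^2}(\Lambda),$$

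and $\tau\mapsto\Phi_\tau(\Lambda)$ is finite and concave. We may therefore assume that $\Lambda$ minimizes $\Phi$ on $\mathcal K$. If this minimizer is reducible, we are done.

If it is not, then $M\Lambda\in\mathcal K$ for all $M\in SL_n(\mathbb R)$ near the identity. This is because only finitely many subgroups have determinant below any given bound. Let $f$ attain $\Phi(\Lambda)$, and put $J=\int\nabla f\,\nabla f^T$. For a symmetric matrix $B$ of trace zero, use $f\circ e^{-tB}$ as a competitor for the lattice $e^{tB}\Lambda$. It has the same entropy as $f$, and its energy is $\operatorname{tr}(e^{-2tB}J)$. Minimality at $t=0$ forces $\operatorname{tr}(BJ)=0$. Hence $J$ is a multiple of the identity.

If $J=0$, then $f$ is constant and $\Phi(\Lambda)=\log\det\Lambda\ge m(\Lambda)$. If $J\ne0$, then Lemma A.2 gives $\Phi(\Lambda)>0\ge m(\Lambda)$. ∎
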